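# A Short Proof of Propagation of Chaos beyond Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasgow, Wu and Bruna proved that a one-hidden-layer network of polynomial width follows its mean-field limit for polynomially long times, under stability, local strong convexity and symmetry assumptions. Their proof builds a potential function from the spectral decomposition of a limiting interaction kernel. We give a proof that uses no potential function. We split the coupling error into two parts, bound one in $L^1$ and the other in $L^2$, and conclude by Grönwall's inequality at rate $O(1/T)$. The argument needs no symmetry, no bound on the rank of the kernel, and no structured form of convexity. It also gives a slightly better rate.

## 1 Introduction

**The Mean-field Regime.** Gradient flow on the network
$$f(x)=\frac1m\sum_{i=1}^m\sigma(w_i^\top x),\qquad w_1,\dots,w_m\in\mathbb S^{d-1},$$
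moves the neurons as a system of interacting particles. As $m\to\infty$, their empirical measure approaches a deterministic flow of measures [MMN18, CB18]. This limit learns features and is often easier to analyze than the network. A guarantee for the limit gives an efficient algorithm only if a network of moderate width stays close to it.

**Propagation of Chaos.** The classical coupling argument [Szn91, MMN18] bounds the gap at time $T$ by $e^{O(T)}/\sqrt m$. For polynomial width this is useful only when $T=O(\log d)$, whereas many problems need $T=\mathrm{poly}(d)$ to escape a saddle. Glasgow, Wu and Bruna [GWB25, Theorem 1] gave conditions on the mean-field flow under which the gap grows only polynomially. Their theorem is the subject of this paper.

Other long-time results for noiseless training rely on decay of the mean-field loss $\mathcal L_t$. Chen et al. [CRBV20] control fluctuations after sending $m\to\infty$. The finite-width bounds of Glasgow and Bruna [GB26] are exponential in $\int\sqrt{\mathcal L_t}\,dt$, so they do not cover a plateau of polynomial length. Wang and Yang [WY26] show that a slowly decaying loss can force exponential width. We know of no other proof of the theorem of [GWB25].

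### 1.1 Our Contributions

We prove the theorem of [GWB25] from its two main hypotheses, together with regularity:

1. Near the teacher neurons, the landscape seen by a single neuron is strongly convex.
2. Away from them, neurons are stable in the worst case and on average.

The potential function analysis of [GWB25, Section 4.1 and Appendix D] involves a limiting kernel, a balanced spectral decomposition, a group action, a restricted isometry property, three lemmas on the potential, and an integro-differential inequality. We replace all of it with Proposition 4, whose proof consists of three estimates. The symmetry assumption, the structured convexity assumption and the dependence on the rank parameter $C_{\rho^*}$ disappear. The rest of the proof is a Taylor expansion and standard concentration, both given in full.

*Remark.* The setting, the linearized equation, its Duhamel form, and the use of average stability in Step 1 of Proposition 4 are due to [GWB25]. Using the positivity of the interaction in an $L^2$ estimate is also known [CRBV20, GWB25, GB26, WY26]. The splitting is an elementary, time-dependent instance of the method of Mouhot [Mou06] and Gualdani, Mischler and Mouhot [GMM17], who transfer decay estimates for kinetic equations from $L^2$ to $L^1$. What is new here is the observation that this method removes the need for a potential.

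**Outline.** Section 2 sets up the error dynamics. Section 3 states the theorem, Section 4 proves it, and Section 5 discusses the assumptions. The routine lemmas are proved in the appendices.

**Notations.** We write $\mathbb S=\mathbb S^{d-1}$, $P_u=I-uu^\top$ and $\mathbb E_i=\frac1m\sum_{i=1}^m$. Vectors carry the Euclidean norm, matrices the operator norm, and functions of $x$ the $L^2$ norm of the data distribution. For $z,z':[m]\to\mathbb R^d$, set
$$\|z\|_1=\mathbb E_i\|z(i)\|,\quad \langle z,z'\rangle=\mathbb E_i\,z(i)^\top z'(i),\quad \|z\|_2=\langle z,z\rangle^{1/2},\quad \|z\|_\infty=\max_i\|z(i)\|.$$
Thus $\|z\|_1\le\|z\|_2\le\|z\|_\infty$. Throughout, $d\ge2$, $m,n\ge3$ and $T\ge1$. The letter $C$ and the notation $O(\cdot)$ stand for constants that depend only on the constants in the assumptions, and never on $d,m,n,T$ or $J_{\max}$. As in [GWB25], "with high probability" means with probability tending to one as $m,n\to\infty$. We also give explicit bounds on this probability.

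## 2 Setting and Preliminaries

### 2.1 Projected Gradient Flow

For a probability measure $\rho$ on $\mathbb S$, let $f_\rho(x)=\mathbb E_{w\sim\rho}\sigma(w^\top x)$. The data $(x,y)\sim\mathcal D$ satisfy $\mathbb E[y\mid x]=f^*(x)=f_{\rho^*}(x)$ for a teacher measure $\rho^*$. A neuron at $u$ descends the squared loss with velocity
$$\nu(u,\rho)=P_u\,\mathbb E_{\mathcal D}\big[(y-f_\rho(x))\,\sigma'(u^\top x)\,x\big].$$
We write $\hat\nu$ when $\mathcal D$ is replaced by the empirical distribution of $n$ independent samples.

**Assumption Regularity.** There are constants $K$ and $C_{\rm reg}$ such that:

- **R1.** $|\sigma^{(j)}(\alpha)|\le C_{\rm reg}\,e^{\alpha^2/(5K^2)}$ for all $\alpha\in\mathbb R$ and $j=0,1,2,3$.
- **R2.** $\mathbb E\,e^{(v^\top x)^2/K^2}\le2$ for all $v\in\mathbb S$, and $\mathbb E[(y-f^*(x))^2\mid x]\le1$.

In [GWB25], R1 is a bound on $\mathbb E|\sigma^{(j)}(X)|^5$ for sub-Gaussian $X$. That bound implies ours, even if it is imposed only at the sub-Gaussian scale $K$: take $X=\pm\alpha$ with total probability $e^{-\alpha^2/K^2}$, and $X=0$ otherwise. If it is imposed on every sub-Gaussian $X$, as written there, then $X=\pm\alpha$ shows that each $\sigma^{(j)}$ is bounded.

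Let $F(u,u')=\nu(u,\delta_{u'})$, defined by the same formula on the closed unit ball. Then $\nu(u,\rho)=\mathbb E_{u'\sim\rho}F(u,u')$.

**Lemma 1 (Smoothness).** There is $L=L(K,C_{\rm reg})\ge1$ that bounds $F$ and its first two derivatives for $\|u\|,\|u'\|\le1$, and such that
$$\|\sigma(u^\top\cdot)\|\le L,\qquad \|\sigma(u^\top\cdot)-\sigma(u'^\top\cdot)\|\le L\|u-u'\|,\qquad \|\nu(u,\rho)-\nu(u,\rho')\|\le L\|f_\rho-f_{\rho'}\|.$$

### 2.2 Coupling the Two Dynamics

**Mean-field dynamics.** Given an initial law $\rho_0$, let
$$\dot\xi_t(w)=\nu(\xi_t(w),\rho_t^{\rm MF}),\qquad \xi_0(w)=w,\qquad \rho_t^{\rm MF}=(\xi_t)_\#\rho_0.$$
The residual $\delta_t=\|f_{\rho_t^{\rm MF}}-f^*\|$ is nonincreasing, since $\frac{d}{dt}\delta_t^2=-2\,\mathbb E_{\rho_0}\|\dot\xi_t\|^2$.

**Finite dynamics.** Draw $w_1,\dots,w_m$ i.i.d. from $\rho_0$, independently of the data, and let
$$\tfrac{d}{dt}\hat\xi_t(w_i)=\hat\nu(\hat\xi_t(w_i),\hat\rho_t),\qquad \hat\xi_0(w_i)=w_i,\qquad \hat\rho_t=\mathbb E_i\,\delta_{\hat\xi_t(w_i)}.$$

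**The coupling.** The coupling error is $\Delta_t(i)=\hat\xi_t(w_i)-\xi_t(w_i)$. With $\bar\rho_t=\mathbb E_i\,\delta_{\xi_t(w_i)}$, the errors from sampling the neurons and the data are
$$\eta_t=\|f_{\bar\rho_t}-f_{\rho_t^{\rm MF}}\|,\qquad \gamma_t=\max_i\|(\hat\nu-\nu)(\hat\xi_t(w_i),\hat\rho_t)\|.$$
By Lemma 1,
$$\|f_{\rho_t^{\rm MF}}-f_{\hat\rho_t}\|^2\le2L^2\|\Delta_t\|_1^2+2\eta_t^2.\tag{2.1}$$

### 2.3 The Dynamics of the Coupling Error

The *local Hessian* and the *interaction Hessian* are
$$D_t(w)=\nabla_u\nu(u,\rho_t^{\rm MF})P_u\big|_{u=\xi_t(w)},$$
$$H(u,u')=-\nabla_{u'}F(u,u')P_{u'}=P_u\,\mathbb E\big[\sigma'(u^\top x)\sigma'(u'^\top x)\,xx^\top\big]P_{u'}.$$
Both have norm at most $L$. They act on $z:[m]\to\mathbb R^d$ by
$$(D_tz)(i)=D_t(w_i)z(i),\qquad (H_tz)(i)=\mathbb E_j\,H(\xi_t(w_i),\xi_t(w_j))\,z(j).$$
Since $\langle z,H_tz\rangle=\mathbb E_x\big(\mathbb E_i\,\sigma'(\xi_t(w_i)^\top x)\,x^\top P_{\xi_t(w_i)}z(i)\big)^2$, we have
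$$\langle z,H_tz\rangle\ge0\qquad\text{and}\qquad\|H_tz\|_\infty\le L\|z\|_1.\tag{2.2}$$

A vector attached to the neuron $w$ at time $t$ is *tangent* if it is orthogonal to $\xi_t(w)$. Differentiating the identity $u^\top\nu(u,\rho)=0$ along the sphere gives $\xi_t^\top D_t=-\dot\xi_t^\top$. Hence every absolutely continuous curve $c_t$ in $\mathbb R^d$ satisfies
$$\tfrac{d}{dt}(\xi_t^\top c_t)=\xi_t^\top(\dot c_t-D_tc_t).\tag{2.3}$$

We track the tangent part of the error. As $\xi_t(w_i)$ and $\hat\xi_t(w_i)$ are unit vectors, it equals
$$z_t(i):=P_{\xi_t(w_i)}\Delta_t(i)=\Delta_t(i)+\tfrac12\|\Delta_t(i)\|^2\,\xi_t(w_i).\tag{2.4}$$

**Lemma 2 (Error Dynamics).** We have
$$\dot z_t=D_tz_t-H_tz_t+e_t,\qquad z_0=0,\tag{2.5}$$
where $e_t(i)$ is tangent and $\|e_t(i)\|\le C\big(\eta_t+\gamma_t+\|\Delta_t(i)\|^2+\|\Delta_t\|_2^2\big)$.

**An integral form.** The *local stability matrix* $J_{t,s}(w)$ solves $\partial_tJ_{t,s}=D_tJ_{t,s}$ with $J_{s,s}=P_{\xi_s(w)}$. Since $e_s-H_sz_s$ is tangent, Duhamel's formula gives
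$$z_t(i)=\int_0^tJ_{t,s}(w_i)\,(e_s-H_sz_s)(i)\,ds.\tag{2.6}$$

## 3 Main Result: Propagation of Chaos

### 3.1 Intuition and Key Challenges

Equation (2.5) has two sources of stability, and they work in different norms. Near the teacher, $D_t$ and $-H_t$ are both dissipative in $L^2$. Far from the teacher, a few neurons can amplify their errors enormously, and the assumptions give control in $L^1$. The obstacle identified in [GWB25] is that $-H_t$ can increase the $L^1$ norm. Their potential adds spectral terms to that norm to compensate.

We do not look for a single decreasing quantity. By (2.2), $H_t$ maps $L^1$ into $L^\infty$, so the force it produces is spread over all the neurons and can be measured in $L^2$. We therefore write $z=a+b$. The part $a$ receives the concentrated errors and has no interaction term, so it can be estimated in $L^1$. The part $b$ receives the whole interaction term and can be estimated in $L^2$.

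### 3.2 Theorem Statement

Let $B_\tau=\{u\in\mathbb S:\operatorname{dist}(u,\operatorname{supp}\rho^*)\le\tau\}$.

**Assumption LSC (Local Strong Convexity).** There are $C_{\rm lsc},\tau>0$ such that
$$v^\top D_t(w)v\le-C_{\rm lsc}\,\delta_t\|v\|^2$$
whenever $t\le T$, $\xi_t(w)\in B_\tau$ and $v$ is tangent.

As in [GWB25], constants may depend on $\delta_T>0$. We set $\lambda=C_{\rm lsc}\delta_T$, so that $C_{\rm lsc}\delta_t\ge\lambda$ on $[0,T]$.

**Assumption Stability.** We have $\|J_{t,s}(w)\|\le J_{\max}$ for all $s\le t\le T$ and $w\in\mathbb S$. Moreover $J_{\rm avg}(\tau/2)\le C_{\rm avg}/T$, where
$$J_{\rm avg}(\tau')=\sup_{s\le t\le T,\ u,v\in\mathbb S}\ \mathbb E_{w\sim\rho_0}\Big[\|J_{t,s}(w)H(\xi_s(w),u)v\|\,\mathbf 1\big(\xi_t(w)\notin B_{\tau'}\big)\Big].$$

Note that $J_{\max}\ge1$. Since $\xi_s$ is a bijection of $\mathbb S$, this $J_{\rm avg}$ is the quantity defined in [GWB25]. They assume $J_{\rm avg}(\tau')\le\mathrm{poly}(1/\tau')/T$ for every $\tau'$, and we need one value only. Put
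$$\epsilon_n=\frac{\sqrt d\,\log^2n}{\sqrt n},\qquad \epsilon=\sqrt{\frac{\log m}{m}}+\epsilon_n.$$

**Theorem 1 (Propagation of Chaos).** Assume Regularity, LSC and Stability. There is a constant $C$, depending only on $K,C_{\rm reg},C_{\rm lsc},\tau,C_{\rm avg},\delta_T$, with the following property. If
$$J_{\max}^3T^3\epsilon+J_{\max}T\sqrt{\frac{d\log m}{m}}\le\frac1C,\tag{3.1}$$
then with probability at least $1-C/m-\pi_n$, for all $t\le T$,
$$\mathbb E_i\|\Delta_t(i)\|\le CJ_{\max}t\,\epsilon,\qquad \|f_{\rho_t^{\rm MF}}-f_{\hat\rho_t}\|^2\le2L^2\big(\mathbb E_i\|\Delta_t(i)\|\big)^2+\frac{C\log m}{m}.$$
Here $\pi_n\to0$ as $n\to\infty$. Further, one can take $\pi_n=C/\log n$, uniformly in $d$ and $T$, in each of these cases:

- **(a)** $|\sigma^{(j)}|\le C_{\rm reg}$ for $j\le3$. This covers the regularity assumption of [GWB25] as written.
- **(b)** $|\sigma^{(j)}(\alpha)|\le C_{\rm reg}(1+|\alpha|)^p$ for $j\le3$ and some $p\ge1$, the noise $y-f^*(x)$ is $K$-sub-Gaussian, $J_{\max}T\ge\sqrt d$, and $\log m\le n^{1/(4p+3)}$. In this case $C$ also depends on $p$.

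The two cases matter only for the concentration of the data. Case (b) is meant for polynomial activations, such as those in the single-index application of [GWB25].

### 3.3 Recovering the Theorem of Glasgow, Wu and Bruna

**Corollary ([GWB25, Theorem 1], without symmetry).** Assume Regularity, LSC and Stability, and let
$$\epsilon_m=\frac{\log(mT)\max(d^{1/2}J_{\max},\,d^{3/2})}{\sqrt m}.$$
If $J_{\max}^4T^3(\epsilon_m+\epsilon_n)\le1/C$, then with high probability, for all $t\le T$, we have $\mathbb E_i\|\Delta_t(i)\|\le CJ_{\max}t(\epsilon_m+\epsilon_n)$ and
$$\|f_{\rho_t^{\rm MF}}-f_{\hat\rho_t}\|^2\le2L^2\big(\mathbb E_i\|\Delta_t(i)\|\big)^2+\frac{\log m}{m}\le\big(CJ_{\max}\max(t,1)(\epsilon_m+\epsilon_n)\big)^2.$$

The last expression has $t$ in place of $\max(t,1)$ in [GWB25]. Some such correction is necessary, because the Monte Carlo error does not vanish at $t=0$.

**Proof.** We have $\epsilon_m\ge J_{\max}\sqrt{d\log m/m}$. So $\epsilon\le\epsilon_m+\epsilon_n$, and the left side of (3.1) is at most $2J_{\max}^4T^3(\epsilon_m+\epsilon_n)$. Theorem 1 therefore applies. The coefficient $1$ on $\log m/m$ comes from (2.1) and the last sentence of Lemma 3 below. The final inequality uses $\log m/m\le\epsilon_m^2$. ∎

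## 4 Proof of the Main Result

Let $\hat J_{\rm avg}$ be $J_{\rm avg}(\tau)$ with $\mathbb E_{w\sim\rho_0}$ replaced by the average over $w_1,\dots,w_m$. Randomness enters only through the next lemma, which is proved in Appendix B.

**Lemma 3 (Concentration).** Under the hypotheses of Theorem 1, and with the probability stated there:

- **E1.** $\eta_t\le C\sqrt{\log m/m}$ for all $t\le T$.
- **E2.** $\hat J_{\rm avg}\le C/T$.
- **E3.** $\gamma_t\le C\epsilon_n$ at every $t\le T$ for which $\|\Delta_t\|_\infty\le1/(J_{\max}T)$.

In addition, $2\sup_{t\le T}\eta_t^2\le\log m/m$ with probability at least $1-2Tm^{-1/(8L^2)}$.

### 4.1 Splitting Argument to Bound the Linear Dynamics

We use one elementary fact. If $c_t$ is an absolutely continuous curve in a Euclidean space, $c_0=0$ and $h_t\ge0$, then
$$\langle c_t,\dot c_t\rangle\le-\lambda\|c_t\|^2+h_t\|c_t\|\ \text{ a.e.}\quad\Longrightarrow\quad\|c_t\|\le\int_0^te^{-\lambda(t-s)}h_s\,ds.\tag{4.1}$$
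Indeed, $\frac{d}{dt}\|c_t\|\le-\lambda\|c_t\|+h_t$ almost everywhere on $\{c_t\ne0\}$, and the derivative vanishes almost everywhere on $\{c_t=0\}$.

**Proposition 4 (Splitting).** Let $z$ and $e$ be tangent and satisfy (2.5). Then for all $t\le T$,
$$\|z_t\|_1\le\Big(2+\frac L\lambda\Big)^2G(t),\qquad\text{where}\quad G(t)=\int_0^t\big(\hat J_{\rm avg}\|z_s\|_1+J_{\max}\|e_s\|_1\big)\,ds.$$

**Proof.** Let $\chi_t(i)=\mathbf 1(\xi_t(w_i)\notin B_\tau)$ mark the neurons far from the teacher.

*Step 1: the far neurons.* Take norms in (2.6), multiply by $\chi_t(i)$, and average over $i$. For each $j$, the definition of $\hat J_{\rm avg}$ gives
$$\mathbb E_i\,\chi_t(i)\,\big\|J_{t,s}(w_i)H(\xi_s(w_i),\xi_s(w_j))\,z_s(j)\big\|\le\hat J_{\rm avg}\|z_s(j)\|.$$
Averaging over $j$, we obtain
$$\|\chi_tz_t\|_1\le G(t).\tag{4.2}$$

*Step 2: the $L^1$ part.* Damp the far neurons by setting $\tilde D_t=D_t-(L+\lambda)\chi_tI$. Then every neuron satisfies
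$$v^\top\tilde D_t(i)\,v\le-\lambda\|v\|^2\qquad\text{for tangent }v.\tag{4.3}$$
This follows from LSC inside $B_\tau$, and from $\|D_t\|\le L$ outside. Define $a$ and $b$ by $a_0=b_0=0$ and
$$\dot a_t=\tilde D_ta_t+(L+\lambda)\chi_tz_t+e_t,\qquad\qquad\dot b_t=\tilde D_tb_t-H_tz_t.$$
By (2.5), $z-a-b$ solves $\dot c=\tilde D_tc$ with $c_0=0$, so $z=a+b$. By (2.3), $\frac{d}{dt}(\xi_t^\top a_t)=-(L+\lambda)\chi_t\,\xi_t^\top a_t$ at each neuron. So $a$ is tangent, and therefore $b$ is too.

Apply (4.1) and (4.3) to each $a_t(i)$, and average over $i$. Using (4.2), the monotonicity of $G$, and $J_{\max}\ge1$, we get
$$\|a_t\|_1\le\int_0^te^{-\lambda(t-s)}\big((L+\lambda)\|\chi_sz_s\|_1+\|e_s\|_1\big)\,ds\le\Big(2+\frac L\lambda\Big)G(t).\tag{4.4}$$

*Step 3: the $L^2$ part.* Write $H_tz_t=H_tb_t+H_ta_t$. By (4.3) and (2.2),
$$\langle b_t,\dot b_t\rangle\le-\lambda\|b_t\|_2^2-\langle b_t,H_tb_t\rangle-\langle b_t,H_ta_t\rangle\le-\lambda\|b_t\|_2^2+L\|a_t\|_1\|b_t\|_2.$$
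Now (4.1) and (4.4) give $\|b_t\|_2\le\frac L\lambda\big(2+\frac L\lambda\big)G(t)$. The claim follows from $\|z_t\|_1\le\|a_t\|_1+\|b_t\|_2$. ∎

### 4.2 Continuity Argument to Prove Theorem 1

Work on the event that E1–E3 hold. Let $r=1/(J_{\max}T)\le1$, and let $t^*\le T$ be the largest time such that $\|\Delta_t\|_\infty\le r$ on $[0,t^*]$. On this interval, (2.4) gives $\|\Delta_t(i)\|\le2\|z_t(i)\|$. Lemma 2, E1 and E3 then give
$$\|e_t(i)\|\le C\big(\epsilon+r\|z_t(i)\|+r\|z_t\|_1\big).\tag{4.5}$$

Insert (4.5) and E2 into Proposition 4. Since $J_{\max}r=1/T$,
$$\|z_t\|_1\le CJ_{\max}t\,\epsilon+\frac CT\int_0^t\|z_s\|_1\,ds.$$
Grönwall's inequality costs only a factor $e^{Ct/T}\le e^C$, so
$$\|z_t\|_1\le CJ_{\max}t\,\epsilon\qquad\text{for }t\le t^*.\tag{4.6}$$

It remains to show that $t^*=T$. By (2.6), (2.2), (4.5) and (4.6),
$$\|z_t\|_\infty\le J_{\max}\int_0^t\big(L\|z_s\|_1+\|e_s\|_\infty\big)\,ds\le CJ_{\max}^2T^2\epsilon+\frac CT\int_0^t\|z_s\|_\infty\,ds.$$
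A second use of Grönwall's inequality gives $\|\Delta_t\|_\infty\le CJ_{\max}^2T^2\epsilon=C(J_{\max}^3T^3\epsilon)\,r$ on $[0,t^*]$. This is at most $r/2$ once the constant in (3.1) is large enough. By continuity, $t^*=T$.

The first bound of Theorem 1 now follows from (4.6). The second follows from (2.1) and E1. ∎

## 5 Discussion of the Assumptions

### 5.1 Symmetry, Structure and Rank

Three further conditions appear in [GWB25]:

- a symmetry assumption, which includes transitivity on $\operatorname{supp}\rho^*$;
- an approximately block-scalar form for $D_t$ near the teacher;
- a bound $C_{\rho^*}$ on the rank of the limiting kernel.

All three serve to control the eigenfunctions in the potential, and the authors suspected that at least the last two were inessential. Proposition 4 involves no eigenfunctions, and so needs none of them. It also allows neurons to enter and leave $B_\tau$ any number of times.

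### 5.2 Unbounded Activations

For unbounded $\sigma$, the bound $\|\hat\nu-\nu\|=O(\epsilon_n)$ need not hold over the whole sphere uniformly in $d$. Take $\sigma(\alpha)=\alpha^p$, Gaussian covariates, and $u$ at angle $\pi/4$ to one sample. That sample alone contributes order $d^p/n$ to $\hat\nu(u,\delta_u)$. This is why E3 concerns only neurons near their mean-field trajectories, and why case (b) has side conditions.

For unbounded activations outside case (b), we prove $\pi_n\to0$ for each fixed problem. This matches the definition of high probability in [GWB25], but we do not claim that this convergence is uniform in $d$. For training on the population loss, $\gamma_t=0$ and the issue does not arise.

## 6 Conclusion

Local convexity and positivity of the interaction give dissipation in $L^2$, and average stability controls the far neurons in $L^1$. Because the interaction maps $L^1$ into $L^2$, the two estimates combine at the cost of a constant. To apply the theorem to a teacher without symmetry, it now suffices to verify LSC and Stability for its mean-field flow. Our constant still deteriorates as $\lambda\to0$, so the question raised in [GWB25] about teachers supported on a manifold remains open here.

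## References

- [BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- [CB18] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- [CRBV20] Z. Chen, G. Rotskoff, J. Bruna and E. Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. NeurIPS, 2020. arXiv:2008.09623.
- [GB26] M. Glasgow and J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
- [GMM17] M. P. Gualdani, S. Mischler and C. Mouhot. Factorization of non-symmetric operators and exponential H-theorem. *Mém. Soc. Math. Fr.* 153, 2017. arXiv:1006.5523.
- [GWB25] M. Glasgow, D. Wu and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110. Conference version in COLT 2025.
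- [MMN18] S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS* 115, 2018.
- [Mou06] C. Mouhot. Rate of convergence to equilibrium for the spatially homogeneous Boltzmann equation with hard potentials. *Comm. Math. Phys.* 261, 2006.
- [Szn91] A.-S. Sznitman. Topics in propagation of chaos. Lecture Notes in Mathematics 1464, Springer, 1991.
- [WY26] Y. Wang and J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.

## A Proofs of the Lemmas from the Setup

**Proof of Lemma 1.** Let
$$S(x)=1+\max_{j\le3}\ \sup_{|\alpha|\le\|x\|}|\sigma^{(j)}(\alpha)|.$$
For each $\beta<1$, a sufficiently fine finite net of $\mathbb S$ gives $\beta\|x\|^2\le\max_v(v^\top x)^2$. By R1 and R2, $S$ therefore has finite moments of every order below $5$. This justifies differentiation under the expectation.

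For $\|u\|,\|v\|\le1$, R1 and R2 bound the $L^5$ norms of $\sigma^{(j)}(u^\top x)$, $f^*(x)$ and $v^\top x$ by a constant. Consider a derivative of $v^\top F$ of order at most two, along unit directions. It is a sum of boundedly many expectations. Each has two factors of the form $\sigma^{(j)}$ or $f^*$, and at most three linear factors of bounded norm. Hölder's inequality bounds each term. It also gives $\|\sigma'(u^\top x)\,v^\top x\|_{L^2}\le L$. The two Lipschitz estimates follow from this, by integration along a segment and by Cauchy–Schwarz respectively. ∎

**Proof of Lemma 2.** Fix $t$ and write $u_i=\xi_t(w_i)$, $\Delta_i=\Delta_t(i)$ and $\hat u_i=u_i+\Delta_i$. Let $Q_i=\eta_t+\gamma_t+\|\Delta_i\|^2+\|\Delta_t\|_2^2$. By the definition of $\gamma_t$,
$$\tfrac{d}{dt}\hat u_i=\nu(\hat u_i,\bar\rho_t)+\mathbb E_j\big[F(\hat u_i,\hat u_j)-F(\hat u_i,u_j)\big]+O(\gamma_t).$$
Lemma 1 and Taylor's formula in the unit ball give
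$$\nu(\hat u_i,\bar\rho_t)=\dot u_i+\nabla_u\nu(u_i,\rho_t^{\rm MF})\Delta_i+O(\eta_t+\|\Delta_i\|^2),$$
$$F(\hat u_i,\hat u_j)-F(\hat u_i,u_j)=\nabla_{u'}F(u_i,u_j)\Delta_j+O(\|\Delta_i\|\|\Delta_j\|+\|\Delta_j\|^2).$$
By (2.4), replacing any $\Delta_j$ by $P_{u_j}\Delta_j$ in the linear terms costs $O(\|\Delta_j\|^2)$. Hence
$$\dot\Delta_i=(D_tz_t-H_tz_t)(i)+O(Q_i).$$
Differentiating (2.4) and using $\|\Delta_i\|\le2$,
$$\|\dot z_t(i)-\dot\Delta_i\|\le\|\Delta_i\|\|\dot\Delta_i\|+L\|\Delta_i\|^2\le C\|\Delta_i\|\big(\|\Delta_i\|+\|\Delta_t\|_1+Q_i\big)=O(Q_i).$$
This proves the bound on $e_t$. Since $z_t$ is tangent at all times, (2.3) shows that $\dot z_t-D_tz_t$ is tangent. So is $H_tz_t$, and hence so is $e_t$. ∎

## B Proof of the Concentration Lemma

Write $\hat{\mathbb E}$ for the average over $N$ i.i.d. samples. We use two classical inequalities [BLM13, Theorems 2.10 and 6.2], valid for every $\omega>0$.

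- *Bernstein.* If $|X|\le B$ and $\mathbb EX^2\le V^2$, then $|(\hat{\mathbb E}-\mathbb E)X|\le V\sqrt{2\omega/N}+B\omega/N$ with probability at least $1-2e^{-\omega}$.
- *McDiarmid.* If changing one sample changes $W$ by at most $c$, then $W\le\mathbb EW+c\sqrt{N\omega/2}$ with probability at least $1-e^{-\omega}$.

**Lemma 5 (Nets).** Let $\Theta\subset\mathbb R^k$ lie in the ball of radius $N\ge3$. Suppose $|X_\theta|\le B$ and $\mathbb EX_\theta^2\le V^2$ for all $\theta\in\Theta$, where $V\ge1$. Suppose $\theta\mapsto X_\theta$ has a random Lipschitz constant $\ell$ with $\mathbb E\ell\le N^q$. Then with probability at least $1-2/N$,
$$\sup_\theta|(\hat{\mathbb E}-\mathbb E)X_\theta|\le C_q\Big(V\sqrt{\frac{k\log N}{N}}+B\,\frac{k\log N}{N}\Big).$$

**Proof.** The set $\Theta$ has an $N^{-q-2}$-net of size at most $N^{(q+4)k}$. Apply Bernstein's inequality at each net point with $\omega=(q+6)k\log N$. By Markov's inequality, $\hat{\mathbb E}\ell\le N^{q+1}$ with probability at least $1-1/N$. On that event, passing from the net to $\Theta$ costs at most $2/N$. ∎

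By (3.1), we may assume that $m$ and $n$ exceed any given constant, that $J_{\max}T\le\sqrt m$, that $d\log m\le m$, and that $d\le n$.

### B.1 Sampling the Neurons

**Proof of E1.** Let $\varphi_t=f_{\bar\rho_t}-f_{\rho_t^{\rm MF}}$, so that $\eta_t=\|\varphi_t\|$. Both $\varphi_t$ and $\dot\varphi_t$ are obtained by centering an average of $m$ i.i.d. functions of norm at most $L^2$. So both have expected norm at most $L^2/\sqrt m$.

On an interval $I$ of length at most one with left endpoint $s$, we have $\sup_I\eta_t\le\|\varphi_s\|+\int_I\|\dot\varphi_t\|\,dt$. Thus $\sup_I\eta_t$ has mean at most $2L^2/\sqrt m$. Changing one $w_i$ changes it by at most $2L/m$. McDiarmid's inequality and a union bound over at most $2T$ intervals give
$$\mathbb P\Big(\sup_{t\le T}\eta_t>\frac{2L^2+L\sqrt{2\omega}}{\sqrt m}\Big)\le2Te^{-\omega}.$$
Taking $\omega=2\log m$ proves E1. Taking $\omega=\log m/(8L^2)$ proves the last sentence of Lemma 3. ∎

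**Proof of E2.** Let $\zeta(u)$ be $2\operatorname{dist}(u,\operatorname{supp}\rho^*)/\tau-1$, clipped to $[0,1]$. It is $(2/\tau)$-Lipschitz, and $\mathbf 1(u\notin B_\tau)\le\zeta(u)\le\mathbf 1(u\notin B_{\tau/2})$. For $\theta=(s,t,u,v)$, set
$$X_\theta(w)=\|J_{t,s}(w)H(\xi_s(w),u)v\|\,\zeta(\xi_t(w))\le LJ_{\max}.$$
Then $\hat J_{\rm avg}\le\sup_\theta\hat{\mathbb E}X_\theta$ and $\mathbb EX_\theta\le J_{\rm avg}(\tau/2)$.

We check that $X_\theta$ is Lipschitz in $\theta$. First, $\|\partial_tJ_{t,s}\|\le LJ_{\max}$. Next, for $s\le s'\le t$, the range of $J_{s',s}$ is tangent by (2.3). Hence
$$J_{t,s}-J_{t,s'}=J_{t,s'}\,(J_{s',s}-P_{\xi_{s'}}),$$
which has norm $O(J_{\max}^2|s-s'|)$. The other factors are bounded and $O(1)$-Lipschitz by Lemma 1. So $X_\theta$ has Lipschitz constant $O(J_{\max}^2)\le m^2$.

Lemma 5 with $k=2d+2$ and $B=V=LJ_{\max}$, followed by (3.1), gives
$$\hat J_{\rm avg}\le J_{\rm avg}(\tau/2)+CJ_{\max}\sqrt{d\log m/m}\le C/T.\qquad∎$$

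### B.2 Sampling the Data

**Proof of E3.** For $\theta=(u,u',v)\in\mathbb S\times\mathbb S\times\mathbb S$, let
$$g_\theta(x,y)=(y-\sigma(u'^\top x))\,\sigma'(u^\top x)\,v^\top x.$$
Then $\gamma_t\le\sup|(\hat{\mathbb E}-\mathbb E)g_\theta|$, where $v$ ranges over $\mathbb S$ and $u,u'$ over the neurons $\hat\xi_t(w_i)$. Hölder's inequality and R2 give $\mathbb Eg_\theta^2\le C$. With $S$ as in Appendix A, set $\Gamma=(|y|+S)\,S\,(1+\|x\|^2)$. Then $|g_\theta|\le\Gamma$, the map $\theta\mapsto g_\theta$ is $C\Gamma$-Lipschitz, and $\mathbb E\Gamma^2<\infty$.

Clip $g_\theta$ to $[-B,B]$ with $B=\sqrt{n/d}$, and let $o_\theta=(|g_\theta|-B)_+\le g_\theta^2/B$ be the overshoot. We apply Lemma 5 to the clipped functions. Its Lipschitz hypothesis always holds with $q=2$ once $n$ is large. In cases (a) and (b) it follows from (3.1) with $q=p+2$, because $\mathbb E\Gamma\le Cd^{p+1}$; here $p=0$ in case (a). Since $\mathbb Eo_\theta\le C/B$, we obtain, for all $\theta$,
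$$|(\hat{\mathbb E}-\mathbb E)g_\theta|\le C\sqrt{d/n}\,\log n+\hat{\mathbb E}o_\theta.$$

It remains to show that $\hat{\mathbb E}o_\theta\le C\epsilon_n$. By Markov's inequality,
$$\sup_\theta\hat{\mathbb E}o_\theta\le\hat{\mathbb E}\Gamma^2/B\le\epsilon_n$$
with probability at least $1-\mathbb E\Gamma^2/\log^2n$. This proves E3 with $\pi_n\to0$. We now make the probability uniform in the two cases.

*Case (a).* Here $|g_\theta|\le Y|v^\top x|$, where $Y=C_{\rm reg}(|y|+C_{\rm reg})$ satisfies $\mathbb EY^2\le C$. Let $R=K\sqrt{\log n}$ and $\psi_v=(|v^\top x|-R)_+$. Then $o_\theta\le Y\psi_v+(YR-B)_+$, so
$$\hat{\mathbb E}o_\theta\le(\hat{\mathbb E}Y^2)^{1/2}(\hat{\mathbb E}\psi_v^2)^{1/2}+R^2\,\hat{\mathbb E}Y^2/B.\tag{B.1}$$
With probability at least $1-C/\log n$, we have $\hat{\mathbb E}Y^2\le\log n$ and $\hat{\mathbb E}\|x\|^2\le nd$.

Since $\psi_v^2\le((v^\top x)^2-R^2)_+$, R2 gives $\mathbb E\,e^{\psi_v^2/K^2}\le1+2/n$. Therefore $\mathbb P(n\hat{\mathbb E}\psi_v^2>K^2\omega)\le e^{2-\omega}$. Take $\omega=3d\log n$ and a union bound over a $(1/n)$-net of $\mathbb S$ of size at most $n^{2d}$. The map $v\mapsto(\hat{\mathbb E}\psi_v^2)^{1/2}$ is $\sqrt{nd}$-Lipschitz on the event above, so $\sup_v\hat{\mathbb E}\psi_v^2\le Cd\log n/n$. Substituting into (B.1) gives $\hat{\mathbb E}o_\theta\le C\epsilon_n$.

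*Case (b).* We show that the overshoot vanishes. Let $R=\sqrt{\log(mn)}$. With probability at least $1-C/n$, every sample $(x,y)$ satisfies
$$\|x\|\le CR\sqrt d,\qquad \max_i\sup_{t\le T}|\xi_t(w_i)^\top x|\le CR,\qquad |y|\le CR^p.$$
The first bound is a union bound over samples and coordinates. For the second, note that $\xi_t(w_i)$ is independent of the data. Take a union bound over samples, neurons and a time grid of mesh $1/n$, and use $\|\dot\xi_t\|\le L$ between grid points. For the third, Minkowski's inequality gives $\|y\|_{L^\omega}\le C\omega^{p/2}$ for $\omega\ge1$, and we apply Markov's inequality with $\omega=2\log n$.

Suppose $\|\Delta_t\|_\infty\le1/(J_{\max}T)\le d^{-1/2}$. Then $|\hat\xi_t(w_i)^\top x|\le CR$ for every neuron and sample. So $|g_\theta|\le CR^{2p+1}\sqrt d$ on every sample, for each $\theta$ that enters $\gamma_t$. Condition (3.1) and $J_{\max}T\ge\sqrt d$ give $d\le n^{1/4}$. The bound on $\log m$ gives $CR^{2p+1}\le n^{1/4}$. Hence $|g_\theta|\le n^{1/4}\sqrt d\le B$, and $\hat{\mathbb E}o_\theta=0$. ∎
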